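\documentclass[abstract=true, DIV=14]{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}
\usepackage[shortlabels]{enumitem}
\usepackage{tikz}
\usepackage[colorlinks]{hyperref}

\DeclareMathOperator{\OPT}{\mathsf{OPT}}
\DeclareMathOperator{\cost}{cost}
\newcommand{\cR}{\mathscr{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\title{Three levels force the full price of incrementality in $k$-center clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In incremental $k$-center clustering, input points are made into centers one at a time, and the number $k$ at which the process stops is not known in advance. Gonzalez's algorithm stays within a factor $2$ of the optimum for every $k$. Kozma recently showed that this is best possible even with unlimited computation. His examples approach the factor $2$ as the number of possible values of $k$ tends to infinity.

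We show that three values are enough, and that the factor $2$ is attained exactly. If $k$ is promised to lie in a set $K$, the best ratio in general metrics is the golden ratio whenever $|K|=2$, and is $2$ whenever $|K|\ge 3$. Seven points in the rectilinear plane force ratio $2$ for $K=\{1,2,3\}$, and sixteen integers on the line force it for $K=\{4,5,9\}$.

These examples also show that a small constant fraction of extra centers does not improve the worst-case ratio at all. With $\beta k$ centers the ratio is still $2$ for $\beta<10/9$ in the rectilinear plane, and for $\beta<33/32$ on the line. When centers may be placed anywhere in a Euclidean space, we find the exact threshold: a ratio below $2$ can be guaranteed if and only if $\beta\ge 2$.
\end{abstract}

\section{Introduction}\label{sec1}

Let $S$ be a set of $n$ points with a metric $d$. The cost of a set of centers $C\subseteq S$ is
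\[
\cost(C)=\max_{x\in S}\min_{c\in C}d(x,c).
\]
The (\emph{discrete}) \emph{$k$-center} problem asks for the smallest cost $\OPT_k$ achievable with at most $k$ centers.

Suppose that centers cannot be moved once built, and that we only know that the final budget $k$ belongs to a set $K$ of positive integers, called \emph{levels}. An \emph{incremental solution} is a family of center sets $(C_k)_{k\in K}$ with $|C_k|\le k$ and $C_k\subseteq C_{k'}$ for $k<k'$. Its \emph{ratio} is the least $\rho$ such that $\cost(C_k)\le\rho\cdot\OPT_k$ for all $k\in K$. The \emph{price of incrementality} $\cR(K)$ is the supremum, over all inputs, of the best ratio of an incremental solution. Running time plays no role in this definition.

Gonzalez's algorithm~\cite{Gon85} repeatedly adds the input point farthest from the current centers. Its first $k$ centers have cost at most $2\OPT_k$, so $\cR(K)\le2$ for every $K$. Kozma~\cite{Koz26} proved a matching lower bound when all levels are allowed. His inputs lie on the line. They force the golden ratio $\phi=(1+\sqrt5)/2$ with two levels, about $1.802$ with three levels, and a sequence of larger ratios with more levels. This sequence converges to $2$ without reaching it.

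A planner, however, may face only a few scenarios, say a small, a medium and a large budget, and may be able to overspend by a few percent. A lower bound that needs more and more levels leaves room for a better guarantee in this situation. We therefore ask:

\smallskip
\textbf{\emph{How many levels does it take to force the factor $2$, and how many extra centers does it take to escape it?}}
\smallskip

We answer the first question completely. The answer depends only on the number of levels, and not on their values.

\begin{theorem}\label{thm1}
For every nonempty set $K$ of levels,
\[
\cR(K)=\begin{cases}1&\text{if }|K|=1,\\ \phi&\text{if }|K|=2,\\ 2&\text{if }|K|\ge3,\end{cases}
\]
and this value is attained by a finite input. Ratio $2$ is forced by seven points in the rectilinear plane for $K=\{1,2,3\}$, and by sixteen points on the line for $K=\{4,5,9\}$.
\end{theorem}

Here the \emph{rectilinear plane} is $\mathbb R^2$ with the $\ell_\infty$ distance, which is isometric to $\mathbb R^2$ with the $\ell_1$ distance.

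For the second question, an incremental solution \emph{with $\beta k+b$ centers} may have $|C_k|\le\beta k+b$, where $\beta\ge1$ and $b\ge0$ are constants. Its cost is still compared to $\OPT_k$. We allow the additive term so that the lower bounds cannot rely on rounding at small $k$.

\begin{theorem}\label{thm2}
Let $b\ge0$. For every $\beta<10/9$ there is a finite input in the rectilinear plane, with three levels, on which every incremental solution with $\beta k+b$ centers has ratio at least $2$. For every $\beta<33/32$ there is such an input on the line.
\end{theorem}

One might expect $(1+\varepsilon)k$ centers to give a ratio $2-\delta$, for some small $\delta>0$ depending on $\varepsilon$. Theorem~\ref{thm2} rules this out: the best ratio stays at exactly $2$ over a whole interval of values of $\beta$.

\paragraph{Discrete and continuous $k$-center.}
In the \emph{continuous} problem, both the solution and the optimum may use any point of the ambient space as a center. Without extra centers, two input points on the line already force ratio $2$~\cite{Koz26}, but a single extra center defeats that example. We show that in the worst case the budget must be doubled. We also find the exact threshold for the discrete problem with two levels.

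\begin{theorem}\label{thm3}
Let $b\ge0$, and consider incremental solutions with $\beta k+b$ centers.
\begin{enumerate}[(i)]
\item For discrete $k$-center in general metrics, the best ratio that can be guaranteed for all pairs of levels is $\phi$ if $\beta<\phi$. If $\beta\ge\phi$, ratio $1$ can be guaranteed.
\item For continuous $k$-center in a Euclidean space of any dimension, with all levels allowed, no ratio $\rho<2$ can be guaranteed if $\beta<2$, even for collinear inputs. If $\beta\ge2$, ratio $\sqrt3$ can be guaranteed, and on the line ratio $1$.
\end{enumerate}
\end{theorem}

The upper bounds in (ii) come from a standard packing argument, and hold for the discrete problem too. For arbitrary metrics we show that $(3+\varepsilon)k$ centers give a ratio bounded away from $2$, for every fixed $\varepsilon>0$ (Lemma~\ref{lem:general}).

\paragraph{Related work.}
The closest work is that of Kozma~\cite{Koz26}. The bound $\cR(\{1,2\})\ge\phi$ is his, and he remarks that it cannot be improved at these two levels for broad classes of inputs. He does not consider extra centers.

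Both of our questions have been studied for the incremental $k$-median problem of Mettu and Plaxton~\cite{MP03}. Chrobak, Kenyon, Noga and Young~\cite{CKNY08} treat the case of two levels. They also show that, for deterministic solutions, $4k$ medians are necessary and sufficient to match the optimal cost at every level. Their upper bound takes unions of optimal solutions for $k=1,2,4,\dots$, and applies equally to $k$-center. We borrow two ideas from this literature. The first is to nest one solution in another by moving each center to its nearest neighbor there~\cite{CKNY08,LNRW06}. The second, used in \S\,\ref{sec21}, is to create a point for every way of choosing one center per level~\cite{CKNY08}.

Tight bounds are also known for the price of hierarchical clustering~\cite{AR25}, and for the ratio of covering radius to packing radius in nested point sets~\cite{PZ21}. These results concern different quantities and do not imply ours.

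\section{The lower bound}\label{sec2}

We first settle the case of two levels. We then determine what a hard input with three levels must look like, and construct one in the plane and one on the line.

For nonempty $A,B\subseteq S$, let $A\to B$ be the set obtained by replacing each point of $A$ with a nearest point of $B$. It is a subset of $B$ of size at most $|A|$. Each point moves by at most $\cost(B)$, so
\begin{equation}\label{eq:move}
\cost(A\to B)\le\cost(A)+\cost(B).
\end{equation}
For levels $k_1<k_2<\cdots$, we write $O_i$ for an optimal solution at level $k_i$, and $r_i$ for its cost.

\subsection{Two levels}\label{sec21}

If $r_1\le\phi r_2$, we use $O_1$ at both levels. Otherwise we use $O_1\to O_2$ and $O_2$. By~\eqref{eq:move}, the first of these costs at most $r_1+r_2\le(1+1/\phi)r_1=\phi r_1$. Either way the ratio is at most $\phi$.

With $\phi k$ centers we argue in the same way about sizes. If $k_2\le\phi k_1$, we use $O_2$ at both levels. Otherwise we use $O_1$ and $O_1\cup O_2$, where the latter has size at most $k_1+k_2\le\phi k_2$. Either way the ratio is at most $1$.

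A single construction shows that both arguments are optimal.

\begin{lemma}\label{lem:two}
For all positive integers $p<q$ there is an input with $\OPT_p\le\phi$ and $\OPT_q\le1$ that has the following property. If $X\subseteq Y$, $\cost(X)<\phi^2$ and $\cost(Y)<\phi$, then $|X|\ge q$ or $|Y|\ge p+q$.
\end{lemma}

\begin{proof}
The points are $a_i$, $c_j$ and $x_{ij}$, for $1\le i\le p$ and $1\le j\le q$. Distances are shortest paths in the graph with
\begin{itemize}
\item edges of length $1$ from $c_j$ to every $x_{ij}$, and from $c_j$ to $a_j$ for $j\le p$;
\item edges of length $\phi$ from $a_i$ to every $x_{ij}$, and from $a_1$ to $c_j$ for $j>p$.
\end{itemize}
The set of all $a_i$ has cost at most $\phi$, and the set of all $c_j$ has cost $1$.

The unit edges form $q$ disjoint stars, centered at the points $c_j$. Suppose that $|X|<q$, so that $X$ misses the star of some $c_j$. A path of length less than $\phi^2=\phi+1$ either uses only unit edges or is a single edge of length $\phi$. Hence $x_{ij}$ can only be served by $a_i$, and $X$ contains all of $a_1,\dots,a_p$.

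For each $h\le q$, the only points at distance less than $\phi$ from $x_{1h}$ are $x_{1h}$ and $c_h$. Thus $Y$ contains $q$ further centers.
\end{proof}

For $K=\{p,q\}$, a solution of ratio less than $\phi$ satisfies the cost bounds of the lemma, and so exceeds one of its budgets. Hence $\cR(K)=\phi$.

Now let $\beta<\phi$ and take $q=\lfloor\phi p\rfloor$. Both $q/p$ and $(p+q)/q$ tend to $\phi$, so for large $p$ we have $q>\beta p+b$ and $p+q>\beta q+b$. Again no solution has ratio less than $\phi$, which proves Theorem~\ref{thm3}(i).

\subsection{Three levels}\label{sec22}

Up to scaling, only one triple of optimal costs can force the factor $2$.

\begin{lemma}\label{lem:profile}
If an input has no incremental solution of ratio less than $2$ for the levels $k_1<k_2<k_3$, then $r_1:r_2:r_3=3:2:1$.
\end{lemma}

\begin{proof}
If $r_i=r_{i+1}$, we can reuse the centers of level $k_i$ at level $k_{i+1}$. If $r_3=0$, we can use all of $S$ at the last level. In both cases at most two levels remain, and ratio $\phi$ is possible. So $r_1>r_2>r_3>0$. Consider the following three solutions, with cost bounds from~\eqref{eq:move}.
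\[
\begin{array}{lll|lll}
\multicolumn{3}{c|}{\text{centers}}&\multicolumn{3}{c}{\text{costs at most}}\\ \hline
O_1\to O_2,&O_2,&O_2&r_1+r_2,&r_2,&r_2\\
O_1\to O_3,&O_1\to O_3,&O_3&r_1+r_3,&r_1+r_3,&r_3\\
O_1\to(O_2\to O_3),&O_2\to O_3,&O_3&r_1+r_2+r_3,&r_2+r_3,&r_3
\end{array}
\]
Each has ratio at least $2$. This requires, respectively, $r_2\ge2r_3$, $r_1+r_3\ge2r_2$ and $r_2+r_3\ge r_1$. Therefore
\[
2r_2\le r_1+r_3\le r_2+2r_3\le2r_2,
\]
and equality holds throughout.
\end{proof}

We thus look for inputs whose optimal costs at three levels are at most $3$, $2$ and $1$. Call a triple of center sets $X\subseteq Y\subseteq Z$ \emph{good} if
\[
\cost(X)<6,\qquad\cost(Y)<4,\qquad\cost(Z)<2.
\]
On such an input, every solution of ratio less than $2$ is a good triple. Our arguments run backwards: the last level restricts $Z$, this determines $Y$, and no small subset of $Y$ can serve as $X$.

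Let $S_7$ consist of the following points of the rectilinear plane, listed with their distances.
\[
\begin{array}{l|c|ccc|ccc}
&u&p_1&p_2&p_3&q_1&q_2&q_3\\ \hline
u=(-3,0)&0&3&4&5&5&6&6\\ \hline
p_1=(0,0)&3&0&1&2&2&3&3\\
p_2=(1,-1)&4&1&0&1&2&3&4\\
p_3=(2,-1)&5&2&1&0&2&3&4\\ \hline
q_1=(2,1)&5&2&2&2&0&1&2\\
q_2=(3,2)&6&3&3&3&1&0&1\\
q_3=(3,3)&6&3&4&4&2&1&0
\end{array}
\]
The sets $\{p_1\}$, $\{u,q_1\}$ and $\{u,p_2,q_2\}$ have costs $3$, $2$ and $1$.

\begin{lemma}\label{lem:seven}
Every good triple of $S_7$ has $|Z|\ge3$. If $|Z|=3$ and $|Y|\le2$, then $X=Y=\{u,q_2\}$.
\end{lemma}

\begin{proof}
The blocks $\{u\}$, $\{p_1,p_2,p_3\}$ and $\{q_1,q_2,q_3\}$ are at distance at least $2$ from each other, so $Z$ meets all three. If $|Z|=3$, each block is served by a single center of its own. Since $d(p_1,p_3)=d(q_1,q_3)=2$, this forces $Z=\{u,p_2,q_2\}$.

In this set, only $u$ is at distance less than $4$ from $u$, and only $q_2$ is at distance less than $4$ from $q_3$. Hence $Y=\{u,q_2\}$. These two points are at distance $6$, so $X$ contains both.
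\end{proof}

In particular, no good triple has sizes at most $1,2,3$. Thus $S_7$ forces ratio $2$ for $K=\{1,2,3\}$.

\paragraph{Arbitrary levels.}
Given $k_1<k_2<k_3$, let $s=k_2-k_1$ and $t=k_3-k_1-1$, so that $1\le s\le t$. Replace $u$ by a set $U$ of $t$ copies, split into $s$ nonempty groups. Each copy has the same distances as $u$ to the other six points. Two copies are at distance $2$ if they are in the same group, and at distance $4$ otherwise. Finally, add a set $I$ of $k_1-1$ points, each at distance $6$ from all other points. The triangle inequality holds, since $u$ is at distance at least $3$ from the rest of $S_7$ and no distance exceeds $6$.

The set $I\cup\{p_1\}$ has size $k_1$ and cost $3$. The set $I\cup\{q_1\}$, together with one point from each group, has size $k_2$ and cost $2$. The set $I\cup U\cup\{p_2,q_2\}$ has size $k_3$ and cost $1$.

Suppose that a good triple has sizes at most $k_1,k_2,k_3$. All three sets contain $I$. The block argument gives $Z=I\cup U\cup\{p_2,q_2\}$. As before, $Y$ must contain $q_2$ and a point of each group. This exhausts its budget, so $p_2\notin Y$. Now $X$ has at most one center outside $I$, which is $q_2$ or a point of $U$. Hence $\cost(X)\ge6$, a contradiction.

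Together with Gonzalez's upper bound, this shows that $\cR(K)=2$ whenever $|K|\ge3$.

\subsection{Three levels on the line}\label{sec23}

No Euclidean input can play the role of $S_7$. Indeed, suppose that one forces ratio $2$ for three levels with $k_1=1$. By Lemma~\ref{lem:profile} we may take the optimal costs to be $3,2,1$. Let $O_1=\{c\}$, let $a\in O_2$ be nearest to $c$, and let $h\in O_3$ be the point that replaces $a$ in $O_2\to O_3$.

The triple $(\{h\},\,O_2\to O_3,\,O_3)$ is not good, so $d(c,h)=3$, and thus $d(c,a)=2$ and $d(a,h)=1$. Let $Z$ be $O_3$ with $h$ replaced by $a$. The triple $(\{a\},\,O_2\to Z,\,Z)$ is not good either, so $\cost(Z)\ge2$. Hence some input point $x$ has $d(h,x)\le1$ and $d(a,x)\ge2$. Then $c,a,h,x$ lie on a line in this order, and $d(c,x)=4>r_1$, a contradiction.

An example on the line must therefore start at a higher level. Let
\[
S_{16}=\{0,1,2,\ \ 5,\ \ 7,\ \ 9,10,\ \ 12,13,14,\ \ 17,\ \ 19,\ \ 21,\ \ 24,25,26\}.
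\]
The sets
\[
\{2,10,17,24\},\qquad\{1,7,12,19,25\},\qquad\{1,5,7,9,13,17,19,21,25\}
\]
show that $\OPT_4\le3$, $\OPT_5\le2$ and $\OPT_9\le1$; see Figure~\ref{fig1}.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=0.45cm,y=0.7cm]
\foreach \a/\b in {0/5,7/13,14/19,21/26} \draw[line width=7pt,line cap=round,black!15] (\a,2)--(\b,2);
\foreach \a/\b in {0/2,5/9,10/14,17/21,24/26} \draw[line width=7pt,line cap=round,black!15] (\a,1)--(\b,1);
\foreach \a/\b in {0/2,9/10,12/14,24/26} \draw[line width=7pt,line cap=round,black!15] (\a,0)--(\b,0);
\foreach \x in {0,1,2,5,7,9,10,12,13,14,17,19,21,24,25,26}{
  \foreach \y in {0,1,2} \fill (\x,\y) circle (1.3pt);
  \node at (\x,-0.7) {\scriptsize $\x$};}
\foreach \x in {2,10,17,24} \draw (\x,2) circle (3.5pt);
\foreach \x in {1,7,12,19,25} \draw (\x,1) circle (3.5pt);
\foreach \x in {1,5,7,9,13,17,19,21,25} \draw (\x,0) circle (3.5pt);
\node[left] at (-1,2) {$k=4$};
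\node[left] at (-1,1) {$k=5$};
\node[left] at (-1,0) {$k=9$};
\end{tikzpicture}
\caption{The input $S_{16}$, with clusterings of costs $3$, $2$ and $1$. Centers are circled.\label{fig1}}
\end{figure}

\begin{lemma}\label{lem:line}
Every good triple of $S_{16}$ has $|Z|\ge9$. If $|Z|=9$ and $|Y|\le5$, then $X=Y=\{1,7,13,19,25\}$.
\end{lemma}

\begin{proof}
The input consists of nine maximal blocks of consecutive integers. They are at distance at least $2$ from each other, so $Z$ meets each block. If $|Z|=9$, each block of three points must be served by its middle point. Hence
\[
Z=\{1,5,7,z,13,17,19,21,25\},\qquad\text{where }z\in\{9,10\}.
\]

Distances are integers, so every point has a center of $Y\subseteq Z$ within distance $3$. Applied to the points $0,5,14,21,26$, this shows that $Y$ meets each of the disjoint sets
\[
\{1\},\quad\{5,7\},\quad\{13,17\},\quad\{19,21\},\quad\{25\}.
\]
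As $|Y|\le5$, it contains exactly one point from each, and $z\notin Y$. The point $9$ now forces $7\in Y$, and the point $12$ forces $13\in Y$. Then $17\notin Y$, so the point $17$ forces $19\in Y$.

Thus $Y=\{1,7,13,19,25\}$. Any two of these points are at distance at least $6$, so $X$ contains all five.
\end{proof}

No good triple therefore has sizes at most $4,5,9$. Since the case $|K|=1$ is trivial, the proof of Theorem~\ref{thm1} is complete.

\section{Extra centers}\label{sec3}

We now allow $\beta k+b$ centers. Both lower bounds in this section show that a solution of small ratio needs a large weighted sum of the sizes $|C_k|$. We end with the upper bounds.

\subsection{Discrete centers}\label{sec31}

We take many distant copies of $S_7$ or $S_{16}$. A solution may overspend at different levels in different copies, and may compensate by underspending elsewhere. The following inequalities account for both possibilities.

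\begin{lemma}\label{lem:weights}
Every good triple of $S_7$ satisfies $|X|+|Y|+2|Z|\ge10$. Every good triple of $S_{16}$ satisfies $|X|+2|Y|+2|Z|\ge33$.
\end{lemma}

\begin{proof}
Consider $S_7$. If $|Z|\ge4$, the sum is at least $1+1+8$. If $|Z|=|Y|=3$, it is at least $1+3+6$. Otherwise Lemma~\ref{lem:seven} shows that it equals $2+2+6$.

Consider $S_{16}$. The points $0,13,26$ need distinct centers in $X$, so $|X|\ge3$. We are thus done if $|Y|+|Z|\ge15$. Recall that $|Z|\ge9$. The points $0,7,14,21$ need distinct centers in $Y$, so $|Y|\ge4$.

Suppose that $|Y|=4$. Each center of $Y$ is then within distance $3$ of one of $0,7,14,21$, and so is at most $24$. Serving the point $26$ forces $24\in Y$. The same argument with $5,12,19,26$ shows that each center is at least $2$, and serving the point $0$ forces $2\in Y$. Now $Z\supseteq Y$ needs a second center in both the first and the last block. Hence $|Z|\ge11$ and $|Y|+|Z|\ge15$.

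The only remaining case is $|Y|=5$ and $|Z|=9$. By Lemma~\ref{lem:line}, the sum is then $5+10+18=33$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Take $T$ translates of $S_7$ at distance at least $6$ from each other. At the levels $T,2T,3T$, the optimal costs are at most $3,2,1$. A solution of ratio less than $2$ serves each translate from within, and so induces a good triple on it. Summing Lemma~\ref{lem:weights} over the translates gives
\[
10T\le|C_T|+|C_{2T}|+2|C_{3T}|\le9\beta T+4b.
\]
This is false for $\beta<10/9$ and large $T$.

In the same way, $T$ translates of $S_{16}$ with the levels $4T,5T,9T$ give
\[
33T\le|C_{4T}|+2|C_{5T}|+2|C_{9T}|\le32\beta T+5b.
\]
This is false for $\beta<33/32$ and large $T$.
\end{proof}

\subsection{Continuous centers}\label{sec32}

In the continuous problem, a center that is well placed for one level may be far from all input points, and so useless at later levels. We exploit this at every scale of a Cantor set.

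\begin{lemma}\label{lem:cantor}
Let $1\le\rho<2$, $\beta<2$ and $b\ge0$. There is a finite $S\subseteq\mathbb R$ on which no continuous incremental solution with $\beta k+b$ centers has ratio at most $\rho$.
\end{lemma}

Projecting centers onto a line does not increase their distances to points on that line. The lemma therefore implies the lower bound of Theorem~\ref{thm3}(ii) in every dimension.

Let $\eta=(2-\rho)/5\le1/5$. Generation $0$ consists of the interval $[-1,1]$. Each interval of generation $i$ has length $2\eta^i$ and contains two intervals of generation $i+1$, one at each end. Distinct intervals of generation $i\ge1$ are at distance at least $2\eta^{i-1}-4\eta^i\ge6\eta^i$.

Let $E_i$ be the set of the $2^{i+1}$ endpoints of generation $i$, so that $E_0\subseteq E_1\subseteq\cdots$. The input is $S=E_{m-1}$, for a large $m$. The midpoints of generation $i$ show that $\OPT_{2^i}\le\eta^i$ for $i<m$. Say that $x\in\mathbb R$ \emph{serves} $e\in E_i$ \emph{in generation $i$} if $|x-e|\le\rho\eta^i$.

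\begin{claim}\label{clm:serve}
A point $x$ serves at most two endpoints in each generation. If it serves two in generation $i$, it serves none in any later generation.
\end{claim}

\begin{proof}
Endpoints served by $x$ in generation $i$ are less than $4\eta^i$ apart, so they belong to the same interval. Suppose that $x$ serves both ends of this interval. Then it lies inside the interval, at distance at least $(2-\rho)\eta^i=5\eta^{i+1}$ from both ends, and hence from all of $E_i$.

For $j>i$, every point of $E_j$ is within $2\eta^{i+1}$ of $E_i$. Its distance from $x$ is therefore at least $3\eta^{i+1}>\rho\eta^j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cantor}]
Take a solution of ratio at most $\rho$. Write $D_i=C_{2^i}$ for $0\le i<m$, and $D_{-1}=\emptyset$. For each $i<m$, let every endpoint in $E_i$ pay $2^{-i-1}$ to a center of $D_i$ that serves it in generation $i$. Each generation pays $1$, so the total payment is $m$.

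Consider a center in $D_t\setminus D_{t-1}$. It receives nothing before generation $t$. If it is never paid twice in one generation, it receives at most $\sum_{i\ge t}2^{-i-1}=2^{-t}$. Otherwise, let $s$ be the first generation in which it is paid twice. By Claim~\ref{clm:serve}, it receives at most
\[
\sum_{i=t}^{s-1}2^{-i-1}+2^{-s}=2^{-t}.
\]
Summing over all centers, and using $|D_t|\le\beta2^t+b$, we get
\[
m\le\sum_{t=0}^{m-1}2^{-t}\bigl(|D_t|-|D_{t-1}|\bigr)
=\sum_{t=0}^{m-2}\frac{|D_t|}{2^{t+1}}+\frac{|D_{m-1}|}{2^{m-1}}
\le\frac{\beta(m+1)}2+b.
\]
Since $\beta<2$, this is false for large $m$.
\end{proof}

\subsection{When extra centers help}\label{sec33}

The following standard observation completes the proof of Theorem~\ref{thm3}(ii).

\begin{lemma}\label{lem:euclid}
In a Euclidean space, the first $2k$ centers of Gonzalez's algorithm have cost at most $\sqrt3\,\OPT_k$. On the line they have cost at most $\OPT_k$. This holds for both the discrete and the continuous optimum.
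\end{lemma}

\begin{proof}
Let $\Delta$ be the cost, and assume $\Delta>0$. The centers and a point farthest from them form $2k+1$ points at pairwise distance at least $\Delta$. Three of them, $x_1,x_2,x_3$, lie within $r=\OPT_k$ of the same optimal center $z$. Then
\[
3\Delta^2\le\sum_{i<j}\|x_i-x_j\|^2\le3\sum_i\|x_i-z\|^2\le9r^2.
\]
On the line, the three points lie in an interval of length $2r$, so $2\Delta\le2r$.
\end{proof}

In a general metric, a ball of radius $r$ can contain many points at pairwise distance $2r$, and this argument fails. Instead, we add an entire optimal solution whenever the number of centers needed is about to double.

\begin{lemma}\label{lem:general}
For every $\varepsilon>0$ there is a $\theta<1$ such that every input, in any metric space, has an incremental solution with $(3+\varepsilon)k$ centers and ratio at most $2\theta$. This holds for both the discrete and the continuous problem.
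\end{lemma}

\begin{proof}
Let $\gamma=1+\varepsilon/2$, choose $m$ with $\gamma^m\ge2$, and let $\theta=2^{-1/(m+2)}$. Let $N(r)$ be the least number of centers that achieve cost at most $r$. The first $N(r)$ points in Gonzalez's order have cost at most $2r$. Otherwise there would be $N(r)+1$ input points at pairwise distance more than $2r$.

Choose $R_0$ larger than the diameter of $S$, and define $R_{i+1}$ from $R_i$ as follows. If some $j\in\{1,\dots,m\}$ satisfies $N(\theta^{j+1}R_i)\le\gamma N(\theta^jR_i)$, set $R_{i+1}=\theta^jR_i$. Otherwise set $R_{i+1}=\theta^{m+1}R_i$. In both cases $R_i\le2\theta R_{i+1}$. Writing $n_i=N(R_i)$, we have $N(\theta R_{i+1})\le\gamma n_{i+1}$ in the first case, and $n_{i+1}\ge\gamma^mn_i\ge2n_i$ in the second.

We add centers in stages $i=0,1,\dots$.
\begin{itemize}
\item If $n_{i+1}\ge2n_i$, add a set of $n_i$ centers of cost at most $R_i$.
\item Otherwise, add the first $N(\theta R_{i+1})\le\gamma n_{i+1}<2\gamma n_i$ points in Gonzalez's order.
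\end{itemize}
After stage $i$, the cost is at most $2\theta R_{i+1}$.

Before stage $i$, the first rule has added at most $n_i/2+n_i/4+\dots\le n_i$ centers. The second rule has added a prefix of Gonzalez's order of length at most $\gamma n_i$. After stage $i$, the number of centers is therefore at most
\[
n_i+\max\{n_i+\gamma n_i,\ 2\gamma n_i\}=(3+\varepsilon)n_i.
\]

For $k<n$, let $C_k$ be the set of centers after the stage $i$ for which $R_{i+1}\le\OPT_k<R_i$. Then $n_i\le k$, so both the size bound and the cost bound hold. Since $n_i\le n$ for all $i$, the set of centers eventually stops changing. As $R_i\to0$, the final set has cost $0$, and we use it for all $k\ge n$.
\end{proof}

\section{Conclusion and the use of AI}\label{sec4}

Knowing that $k$ is one of three given values is, in the worst case, no better than knowing nothing about $k$. Lemma~\ref{lem:profile} suggests why this is easy to overlook: three levels force the factor $2$ only when their optimal costs are exactly in the proportion $3:2:1$.

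The question about extra centers is only partly settled. Let $\beta^*$ be the infimum of those $\beta$ for which $\beta k$ centers guarantee some fixed ratio below $2$, with all levels allowed. We have shown the following.
\[
\begin{array}{l|cc}
&\text{line and Euclidean spaces}&\text{general metrics}\\ \hline
\text{discrete}&33/32\le\beta^*\le2&10/9\le\beta^*\le3\\
\text{continuous}&\beta^*=2&2\le\beta^*\le3
\end{array}
\]
The three remaining gaps are open, and we do not expect the constants $33/32$ and $10/9$ to be optimal.

The constructions, proofs and text of this paper were produced by an AI model. No step relies on machine computation, and all case analyses are given in full.

\end{document}
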